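# The Steady-State Deviation of Constrained Maximum Correntropy Filtering: A Dimension-Free Error Bound and a Discontinuity in the Step-Size

Claude

*Autonomous unpublished manuscript*

**Abstract—** We determine the steady-state mean square deviation (MSD) of the constrained maximum correntropy criterion (CMCC) filter for independent Gaussian input vectors. We use no separation approximation and no moment condition on the noise. Let $\Upsilon$ be the projected input covariance. For step-sizes $\eta<4\sqrt2/\operatorname{tr}\Upsilon$, the MSD is governed by a scalar equation. Under a nondegeneracy condition, its root gives the MSD with relative error $O(\eta\operatorname{tr}\Upsilon^2/\operatorname{tr}\Upsilon)$, uniformly in the filter length and the eigenvalue spread, and this order is optimal. The condition holds on the whole step-size range, at every bandwidth, for Gaussian, Laplace, uniform, Cauchy and symmetric alpha-stable noise. For arbitrary noise the equation may have several roots. We prove that a long filter with bounded eigenvalue spread concentrates on them, and that with white input it selects the minimizer of an explicit potential. As a consequence, the limiting MSD under mixed Gaussian noise can be a discontinuous function of the step-size.

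## I. Introduction

Adaptive filters with linear equality constraints are used in beamforming and linear-phase system identification. The basic algorithm is constrained LMS [1], whose mean square behavior for Gaussian input is described in [2]. To reduce its sensitivity to outliers, Peng, Chen, Sun, Ser and Lin [3] replaced the quadratic cost by correntropy. For the resulting CMCC algorithm they gave the stability condition

$$0<\eta\le \frac{2}{2\lambda_{\max}+\operatorname{tr}\Upsilon}\tag{1}$$

and a formula for the steady-state MSD. Their derivation treats the a priori error as Gaussian, and the correntropy weight as uncorrelated with the input and noise powers. The formula contains the noise variance, so it is infinite for Cauchy noise.

For unconstrained filters, Al-Naffouri and Sayed [4] derived a fixed-point equation for the steady-state error under a general error nonlinearity. Chen et al. applied this approach to correntropy [5] and generalized correntropy [6]. Equation (7) below is the constrained form of their equation. These derivations also rest on approximations. They provide no error bound and no rule for choosing among several roots.

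Rigorous stationary theories of constant step-size stochastic gradient descent assume strong convexity [7], dissipativity [8], or at least linear growth of the cost [9]. The correntropy cost is bounded and has none of these properties. The high-dimensional limit theorems of [10], [11] yield differential equations whose equilibrium condition has the form (7), but they hold on limited time horizons and do not identify the stationary law. Selection among equilibria by a potential goes back to Freidlin and Wentzell [12]. Azizian et al. [13] developed it for stochastic gradient descent in fixed dimension, where the competing states are critical points of the cost. In our setting several states can compete even when the cost has only one critical point.

The contributions are as follows.

- We prove an MSD formula whose relative error has optimal order and is at most a constant times $\eta\lambda_{\max}$. The constant does not depend on the filter length or the eigenvalue spread. The formula covers a step-size range more than $2\sqrt2$ times as long as (1), and it corrects the formula of [3] at leading order.
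- We treat every noise law for long filters. For white input we determine which root is selected. It need not be the smallest root or the largest.
- We show that the root is unique for the standard noise families, while Gaussian mixtures can produce a jump in the limiting MSD.

Section II recalls the algorithm, Section III states the results, and Section IV applies them to particular noise models. Section V concludes. The main proofs are in the Appendices.

## II. CMCC Algorithm

The desired response is $d(n)=W^{*T}X(n)+\upsilon(n)$, with $X(n)\in\mathbb R^M$. The weights must satisfy $\mathbf C^TW=f$, where $\mathbf C$ is an $M\times K$ matrix of rank $K<M$. Put

$$\mathbf P=\mathbf I-\mathbf C(\mathbf C^T\mathbf C)^{-1}\mathbf C^T,\qquad Q=\mathbf C(\mathbf C^T\mathbf C)^{-1}f.$$

Starting from any fixed feasible $W(0)$, the algorithm with step-size $\eta>0$ and bandwidth $\sigma>0$ is

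$$W(n)=\mathbf P\Big[W(n-1)+\eta\exp\Big(-\frac{e^2(n)}{2\sigma^2}\Big)e(n)X(n)\Big]+Q,\tag{2}$$

where $e(n)=d(n)-W^T(n-1)X(n)$. The choice $K=0$ gives the unconstrained filter.

## III. Convergence Analysis

We use two assumptions.

1. The vectors $X(n)$ are i.i.d. $\mathcal N(0,\mathbf R)$, with $\mathbf R$ positive definite.
2. The noise is i.i.d. and independent of the input. It need not have a mean, a density or any symmetry.

As in [3], let $\tilde W(n)=W(n)-W_{opt}$ and $\varepsilon_w=W^*-W_{opt}$, where

$$W_{opt}=W^*+\mathbf R^{-1}\mathbf C(\mathbf C^T\mathbf R^{-1}\mathbf C)^{-1}(f-\mathbf C^TW^*).\tag{3}$$

Put $v=\upsilon/\sigma$ and $q_0=\varepsilon_w^T\mathbf R\varepsilon_w/\sigma^2$. The *noise model* is the pair consisting of $q_0$ and the law of $v$. We exclude only the noiseless case in which both $q_0=0$ and $v=0$ almost surely.

Let $N=M-K$, and let $\lambda_1,\dots,\lambda_N$ be the positive eigenvalues of $\Upsilon=\mathbf{PRP}$. Let the columns of $\mathbf O$ be corresponding orthonormal eigenvectors. Define

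$$\gamma=\eta\operatorname{tr}\Upsilon,\qquad p_i=\frac{\lambda_i}{\operatorname{tr}\Upsilon},\qquad \rho=\sum_ip_i^2\ge\frac1N,\tag{4}$$

$$z=\frac{\sqrt{\operatorname{tr}\Upsilon}}{\sigma}\mathbf O^T\tilde W,\qquad x=\frac{\mathbf O^TX}{\sqrt{\operatorname{tr}\Upsilon}},\qquad u=v+\frac{\varepsilon_w^TX}{\sigma}.$$

Then $x\sim\mathcal N(0,\operatorname{diag}(p_i))$, and $x$ is independent of $u$ because $\mathbf{PR}\varepsilon_w=0$. With a superscript $+$ for the next iterate, (2) becomes the Markov chain

$$z^+=z+\gamma\,\psi(u-z^Tx)\,x,\qquad \psi(t)=te^{-t^2/2}.\tag{5}$$

We follow two statistics:

$$q=\sum_ip_iz_i^2=\frac{\tilde W^T\mathbf R\tilde W}{\sigma^2},\qquad r=\frac{\|z\|^2}{N}=\frac{\operatorname{tr}\Upsilon}{\sigma^2N}\|\tilde W\|^2 .$$

Conditionally on $z$, we have exactly $z^Tx=\sqrt q\,Z$ with $Z$ standard normal and independent of $u$. Conditioning on the weights in this way is classical [14]. Set

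$$a(q)=E\psi'(u-\sqrt qZ),\qquad b(q)=E\psi^2(u-\sqrt qZ),\qquad \Gamma(q)=\frac{2qa(q)}{b(q)}.\tag{6}$$

The scalar equation of interest is

$$\Gamma(q)=\gamma.\tag{7}$$

Its ingredients are explicit. Let $m_j(t)=E[(v^2/t)^je^{-v^2/(2t)}]$, and write $s=q+q_0$, $t_1=s+1$ and $t_2=s+\frac12$. Gaussian integration gives

$$a(q)=\frac{m_0(t_1)-m_1(t_1)}{t_1^{3/2}},\qquad b(q)=\frac{s\,m_0(t_2)+m_1(t_2)/2}{(2t_2)^{3/2}}.\tag{8}$$

By Appendix A, $\Gamma$ is analytic, $\Gamma(0)=0$, $\Gamma<4\sqrt2$, and $\Gamma(q)\to4\sqrt2$ as $q\to\infty$. Hence the set $\mathcal Z$ of roots of (7) is finite, and it is nonempty exactly when $\gamma<4\sqrt2$.

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

### A. Mean Square Stability

We first need the steady state to exist.

**Theorem 1.** *Let $\gamma<4\sqrt2$. The chain (5) has a unique invariant law $\pi$. All its moments are finite, and the moments of $z(n)$ converge to them from every starting point. For each $k$, $E_\pi r^k$ has a bound depending only on $k$, $\gamma$, the noise model and an upper bound on $\lambda_{\max}/\lambda_{\min}$.*

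We can therefore define the MSD and its normalized version:

$$S=\lim_{n\to\infty}E\|\tilde W(n)\|^2,\qquad \bar S=\frac{\operatorname{tr}\Upsilon}{\sigma^2N}\,S=E_\pi r.$$

### B. Steady-State MSD

The correntropy $E e^{-(u-\sqrt qZ)^2/2}$ has derivative $-a(q)/2$ in $q$. Thus $a>0$ on $[0,\infty)$ means that $W_{opt}$ is a nondegenerate maximum and the only critical point of the constrained problem. In that case (7) reads $q=H(q)$, where

$$H(q)=\frac{\gamma\, b(q)}{2a(q)}.$$

**Theorem 2.** *Suppose that $a>0$ on $[0,\infty)$ and that, for some $q_*>0$ and $\kappa\in(0,1)$,*

$$(q-q_*)\big(q-H(q)\big)\ge\kappa(q-q_*)^2\qquad\text{for all }q\ge0.\tag{9}$$

*Then $\gamma<4\sqrt2$. There are constants $c,C$, depending only on $\kappa$ and the noise model, such that $\eta^2\operatorname{tr}\Upsilon^2\le c$ implies*

$$\left|\frac S{S_*}-1\right|\le C\eta\,\frac{\operatorname{tr}\Upsilon^2}{\operatorname{tr}\Upsilon}\le C\eta\lambda_{\max},\qquad S_*=\frac{\sigma^2Nq_*}{\operatorname{tr}\Upsilon}=\frac{\eta\sigma^2N}{2}\,\frac{b(q_*)}{a(q_*)}.\tag{10}$$

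*This order is optimal. For $\Upsilon=\lambda\mathbf P$, any fixed $N$, and $\eta\to0$,*

$$S/S_*=1+(b/a)'(0)\,\eta\lambda+o(\eta),\tag{11}$$

*and $(b/a)'(0)>0$ for Gaussian noise.*

**Remark 1.** For $\gamma<4\sqrt2$, condition (9) holds for some $\kappa$ exactly when (7) has a single root and that root is simple. Since $\eta^2\operatorname{tr}\Upsilon^2\le4\sqrt2\,\eta\lambda_{\max}$, the theorem applies whenever $\eta\lambda_{\max}$ is small. It therefore covers both fixed filters with small steps and long filters with $\eta\operatorname{tr}\Upsilon$ of order one.

### C. Arbitrary Noise and Selection of the Root

We now drop both (9) and the condition $a>0$. Define

$$D_q=2\sqrt qZ\,\psi(u-\sqrt qZ)+\gamma\psi^2(u-\sqrt qZ),\qquad G(q,\theta)=E\int_0^{D_q}e^{\theta t}\,dt.\tag{12}$$

For $q>0$, the function $G(q,\cdot)$ has exactly one zero $\theta_\gamma(q)$, which has the sign of $\Gamma(q)-\gamma$ (Appendix D). Hence, for $\gamma<4\sqrt2$, the potential

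$$U_\gamma(q)=\int_1^q\theta_\gamma(y)\,dy\tag{13}$$

attains its minimum on $(0,\infty)$, and every minimizer lies in $\mathcal Z$. Let $q^\dagger(\gamma)$ be the smallest minimizer.

**Theorem 3.** *Fix any noise model and any $\gamma\in(0,4\sqrt2)$. Let $N\to\infty$ with $\lambda_{\max}/\lambda_{\min}$ bounded.*

*(a) Both $\operatorname{dist}(q,\mathcal Z)$ and $r-q$ tend to zero in $\pi$-probability, and every limit point of $\bar S$ lies in $[\min\mathcal Z,\max\mathcal Z]$. In particular, if (7) has one root, then $\bar S$ converges to it.*

*(b) If $\Upsilon=\lambda\mathbf P$ and $U_\gamma$ has a unique minimizer, then $\bar S\to q^\dagger(\gamma)$. Moreover, $\pi(|q-q^\dagger(\gamma)|\ge\delta)$ decays exponentially in $N$ for each $\delta>0$. The minimizer is unique for all but countably many $\gamma$.*

**Corollary 1.** *The function $q^\dagger$ is nondecreasing. Suppose that $a>0$ on $[0,\infty)$ and that $\Gamma(q_1)>\Gamma(q_2)$ for some $0<q_1<q_2$. Then $q^\dagger$ has a jump at some $\gamma_c\in(0,\max_{[0,q_2]}\Gamma]$. Just above $\gamma_c$ it is not the smallest root of (7), and just below $\gamma_c$ it is not the largest.*

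## IV. Noise Models

Let $\ell(t)=m_1(t)/m_0(t)$.

**Proposition 1.** *In each case below, $a>0$ on $[0,\infty)$, and (9) holds with one $\kappa$ for all $0<\gamma\le\gamma_0$.*

1. *The noise is symmetric and unimodal, $\sigma$ is arbitrary, and $\gamma_0$ is small enough.*
2. *The law of $\upsilon$ and the value of $\varepsilon_w^T\mathbf R\varepsilon_w$ are arbitrary, $\gamma_0<2$, and $\sigma$ is large enough.*
3. *The function $\ell$ is nonincreasing, $a(0)>0$, and $\gamma_0<4\sqrt2$.*

*Case 3 includes centered Gaussian, Laplace, uniform, Student (hence Cauchy) and symmetric alpha-stable noise, for every $\sigma$ and $q_0$. It includes binary noise $\upsilon=\pm1$ when $\sigma^2(1+q_0)>1$.*

**1) Gaussian noise.** With $\tau=Eu^2$, equation (7) becomes

$$q=\frac\gamma2(\tau+q)\left(\frac{1+\tau+q}{1+2\tau+2q}\right)^{3/2}.\tag{14}$$

As $\eta\to0$, Theorem 2 gives $S\sim\frac12\eta\sigma^2N\tau\big(\frac{1+\tau}{1+2\tau}\big)^{3/2}$. The formula of [3] gives the same expression with exponent $1/2$. It therefore overestimates the MSD by the factor $(1+2\tau)/(1+\tau)$ in this limit.

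**2) Mixed Gaussian noise.** Let $v\sim(1-\vartheta)\mathcal N(0,s_1)+\vartheta\mathcal N(0,s_2)$ with $s_1,s_2>0$. Then

$$m_0(t)=(1-\vartheta)(1+s_1/t)^{-1/2}+\vartheta(1+s_2/t)^{-1/2},$$

and $m_0-m_1$ is the same expression with exponents $-3/2$. In particular $a>0$.

Fix $\vartheta\in(0,1)$, $s_1$ and $q_0$, and let $s_2\to\infty$. For fixed $q_1$, $\Gamma(q_1)$ tends to its value for $\mathcal N(0,s_1)$ noise, which is close to $4\sqrt2$ when $q_1$ is large. On the other hand, (8) gives

$$\Gamma(s_2)\to4\sqrt2\;\frac{1-\vartheta+2^{-3/2}\vartheta}{1-\vartheta+2^{-1/2}\vartheta}<4\sqrt2 .$$

By Corollary 1, *at every contamination rate, sufficiently strong outliers make the limiting MSD for white input discontinuous in the step-size.*

When outliers dominate, the jump can occur at arbitrarily small $\gamma$, and so inside the range (1). Take $1-\vartheta=\alpha/\sqrt{s_2}$ with $\alpha>0$ fixed. As $s_2\to\infty$, locally uniformly in $t>0$,

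$$\sqrt{s_2}\,m_0\to\alpha(1+s_1/t)^{-1/2}+\sqrt t,\qquad \sqrt{s_2}\,(m_0-m_1)\to\alpha(1+s_1/t)^{-3/2}.$$

By (16) and (17) below, $\Gamma$ converges locally uniformly to a function that is positive for $q>0$ and at most $10\alpha/\sqrt{1+q}$. Such a function must decrease somewhere. Hence for large $s_2$ there is a jump at some $\gamma_c\le11\alpha$.

## V. Conclusion

For the standard noise families, the root of (7) gives the MSD of CMCC with a dimension-free error of optimal order. For general noise, the energy balance alone need not determine the MSD. The potential (13) supplies the missing information for long filters with white input.

Three questions are left open: selection among several roots for colored input, the time needed to reach the selected root, and the extension to tapped-delay-line regressors.

## Appendix A: One-Step Estimates

Each $m_j$ is bounded and analytic on $(0,\infty)$, and $tm_j'=m_{j+1}/2-jm_j$. As $t\to\infty$, dominated convergence gives $m_0\to1$ and $m_j\to0$ for $j\ge1$. Also $b>0$, since $u$ is not almost surely zero. Hence (8) yields, for $j=0,1,2$,

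$$\begin{gathered}|a^{(j)}|\le C(1+q)^{-3/2-j},\qquad |b^{(j)}|\le C(1+q)^{-1/2-j},\qquad b\ge c(1+q)^{-1/2},\\ q^{3/2}a\to1,\qquad q^{1/2}b\to2^{-3/2},\qquad q^{3/2}b'\to-2^{-5/2}\qquad(q\to\infty).\end{gathered}\tag{15}$$

Equation (8) also gives

$$\Gamma(q)=4\sqrt2\left[\Big(\frac{t_2}{t_1}\Big)^{3/2}\frac{m_0(t_1)}{m_0(t_2)}\right]\big(1-\ell(t_1)\big)\,\frac{q}{q+q_0+\ell(t_2)/2}.\tag{16}$$

The function $t\ell(t)$ is the mean of $v^2$ under the law tilted by $e^{-v^2/(2t)}$, so it is nondecreasing. Since $(\log m_0)'=\ell/(2t)$, it follows that

$$\log\frac{m_0(t_1)}{m_0(t_2)}\le\frac{\ell(t_1)}{4t_2}\le\frac{\ell(t_1)}2.$$

Thus, wherever $\Gamma>0$,

$$\Gamma(q)<4\sqrt2\,e^{\ell(t_1)/2}\big(1-\ell(t_1)\big)\le4\sqrt2.\tag{17}$$

**Lemma 1.** *For every $z$,*

$$E[(z_i^+)^2-z_i^2\mid z]=\gamma p_i\big[\gamma b(q)-2a(q)z_i^2+2\gamma b'(q)p_iz_i^2\big].\tag{18}$$

*For $c_i\ge0$, put $J=\sum_ic_i((z_i^+)^2-z_i^2)$ and $V=\sum_ic_i^2p_iz_i^2+\gamma^2(\sum_ic_ip_i)^2$. Then, for each integer $j\ge1$,*

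$$E[|J|^j\mid z]\le C_j\gamma^j(1+q)^{-1/2}V^{j/2}.\tag{19}$$

*Proof.* Write $\psi$ for $\psi(u-\sqrt qZ)$. Gaussian integration by parts gives $E[\psi x_i]=-ap_iz_i$ and $E[\psi^2x_i^2]=p_ib+p_i^2z_i^2E(\psi^2)''$. The heat equation gives $E(\psi^2)''=2b'$. This proves (18).

Next,

$$J=2\gamma\psi\sum_ic_iz_ix_i+\gamma^2\psi^2\sum_ic_ix_i^2 .$$

Given $Z$, a linear form in $x$ of variance $w^2$ is Gaussian, with mean at most $w|Z|$ in modulus and variance at most $w^2$. Minkowski's inequality and $|\psi|\le1$ therefore give

$$E[|J|^j\mid z,Z,u]\le C_j\gamma^j|\psi|(1+Z^2)^jV^{j/2}.$$

Since $\psi$ is bounded and integrable, $E[|\psi|(1+Z^2)^j]\le C_j(1+q)^{-1/2}$. ∎

## Appendix B: Proof of Theorem 1

Let $\Delta=\|z^+\|^2-\|z\|^2=2\gamma\psi\sqrt qZ+\gamma^2\psi^2\|x\|^2$. By (18),

$$E[\Delta\mid z]=\gamma(\gamma b-2qa)+2\gamma^2b'\sum_ip_i^2z_i^2.\tag{20}$$

By (15), this is bounded, and it is at most $-cq^{-1/2}$ for large $q$.

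Let $\varphi$ be the standard normal density and $\varphi_j(y)=|y|^j\varphi(y)$. For $j\ge1$, dominated convergence gives

$$\sqrt q\,E\big[|\psi||Z|^j\big]=E\int|\psi(t)|\,\varphi_j\Big(\frac{u-t}{\sqrt q}\Big)dt\to0\qquad(q\to\infty).$$

The proof of Lemma 1 also gives $E(\psi^2\|x\|^2)^j\le C_j(1+q)^{-1/2}$. So for $j\ge2$, the moment $E[|\Delta|^j\mid z]$ is locally bounded in $q$ and is $o(q^{(j-1)/2})$, uniformly in $N$ and $(p_i)$.

If $\lambda_{\max}/\lambda_{\min}\le L$, then $r/L\le q\le Lr$. Expand $(r+\Delta/N)^k$ for an integer $k\ge2$. After multiplication by $N$, the term linear in $\Delta$ has mean at most $-cr^{k-3/2}$ for large $r$, and all higher terms have mean $o(r^{k-3/2})$. Hence

$$N\,E[(r^+)^k-r^k\mid z]\le C-c(1+r)^{k-3/2},\tag{21}$$

with constants independent of $N$.

Choose a compact set not containing $0$ in which $u$ lies with positive probability. For $u$ in this set and $z$ in a fixed ball, the map $x\mapsto\gamma\psi(u-z^Tx)x$ fixes $0$ and has invertible derivative $\gamma\psi(u)\mathbf I$ there. The inverse function theorem applies uniformly in these parameters. So the law of $z^+$ dominates a fixed multiple of Lebesgue measure on a ball of fixed radius around $z$. Chaining such balls shows that the chain is Lebesgue-irreducible and aperiodic, and that compact sets are small.

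We apply [15, Theorem 14.0.1]. It concerns an irreducible aperiodic chain with a finite function $\mathcal V\ge0$ whose drift is at most $-F+C1_{\mathcal K}$, where $F\ge1$ and $\mathcal K$ is small. Such a chain has a unique invariant law $\pi$, with $E_\pi F<\infty$, and expectations of functions bounded in modulus by $F$ converge from every starting point. By (21), we may take $F=(1+r)^{k-3/2}$ for every $k\ge2$. Integrating (21) against $\pi$ then gives the uniform moment bounds. ∎

## Appendix C: Proof of Theorem 2

We make the mean dynamics linear by a time change and then use an input–output inequality. The following lemma is a stationary version of the multiplier argument of Zames and Falb [16].

**Lemma 2.** *Let $h(t)$, $t\in\mathbb R$, be a measurable stationary process with finite fourth moment. Put*

$$Y_i(t)=\int_0^\infty p_ie^{-p_iy}h(t-y)\,dy,\qquad Y=\sum_ip_iY_i.$$

*Then $E[Y^3(h-Y)]\ge0$.*

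*Proof.* The transfer function from $h$ to $Y$ is $T(\zeta)=\sum_ip_i^2/(\zeta+p_i)$. We have $T(0)=1$, and $T'<0$ on the real axis away from the poles. So $T$ has one simple zero $-\mu_j<0$ between each pair of consecutive distinct poles. By counting degrees, it has no others. Partial fractions give

$$\frac1{\zeta T(\zeta)}=\frac1\rho+\frac1\zeta+\sum_j\frac{k_j}{\zeta+\mu_j},\qquad k_j=\frac{-1}{\mu_jT'(-\mu_j)}>0.$$

Multiplying by $\zeta T(\zeta)$ and identifying convolution kernels, we obtain

$$h=Y+\frac{\dot Y}{\rho}+\sum_jk_j\big(Y-Y^{(j)}\big),\qquad Y^{(j)}(t)=\int_0^\infty\mu_je^{-\mu_jy}Y(t-y)\,dy.$$

Stationarity gives $E[Y^3\dot Y]=0$. Hölder's inequality gives $E[Y^3Y^{(j)}]\le EY^4$. ∎

In the rest of this appendix, constants depend only on $\kappa$ and the noise model.

Letting $q\to\infty$ in (9) gives $\gamma\le4\sqrt2(1-\kappa)$. By (15) and $a>0$, we have $a\ge c(1+q)^{-3/2}$, the function $\beta=b'/a$ is bounded and Lipschitz, and

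$$c\gamma\le\frac{H(q)}{1+q}\le C\gamma,\qquad |H'|+|H''|\le C\gamma.\tag{22}$$

Condition (9) gives $H(q_*)=q_*$, $1-H'(q_*)\ge\kappa$ and $\kappa q_*\le H(0)$. Thus $c\gamma\le q_*\le C\gamma$. The step-size hypothesis says that $\gamma\sqrt\rho$ is small.

*Step 1: Time change.* Run (5) in continuous time with jump rate $1/(2\gamma a(q))$. The jump chain returns infinitely often to a compact set, so there is no explosion. The process has invariant law $\hat\pi\propto a(q)\pi$, and we take its stationary version on $\mathbb R$. Write $\hat E$ and $\|\cdot\|_j$ for its expectation and $L^j$ norm. By Theorem 1, all moments of the state and of the jump rate are finite.

By (18), the generator $\mathcal A$ satisfies

$$\mathcal Az_i^2=p_i\big[H(q)-z_i^2+\gamma p_i\beta(q)z_i^2\big].\tag{23}$$

Define $Y_i$ and $Y$ as in Lemma 2 with $h=H(q)-q_*$. For a probability vector $\omega$, put $\xi_\omega=\sum_i\omega_i(z_i^2-q_*-Y_i)$. Variation of constants gives, at time $0$,

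$$\xi_\omega=\gamma\sum_i\omega_ip_i\int_0^\infty p_ie^{-p_it}\,(\beta(q)z_i^2)(-t)\,dt+\mathcal M_\omega .$$

Here $\mathcal M_\omega$ is a compensated sum of jumps, in which a jump at time $-t$ contributes the variable $J$ of Lemma 1 with $c_i=\omega_ie^{-p_it}$. To justify the formula, start at a finite time $-t_0$ and let $t_0\to\infty$ in $L^4$. The estimates below are uniform in $t_0$.

*Step 2: The martingale term.* Let $\omega$ be a coordinate vector, the vector $p$, or the uniform vector. In each case $\omega\cdot p\le|\omega|^2\le1$, where $|\omega|$ is the Euclidean norm. Define the finite quantities

$$A=\|1+q\|_4,\qquad B=\max\big(\gamma,\ \max_i\|z_i^2\|_4\big).$$

The function $\chi(t)=\sum_ic_i^2p_i+(\sum_ic_ip_i)^2$ satisfies $\chi\le2|\omega|^2$ and $\int_0^\infty\chi\le2|\omega|^2$, because $\sum_ic_ip_i$ is at most $\omega\cdot p$ and has integral one. Also $\|V\|_4\le CB\chi(t)$.

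By (19), the $j$th absolute powers of the jumps accrue at rate at most $C\gamma^{j-1}(1+q)V^{j/2}$ for $j=2,4$. Hence, by the Minkowski and Cauchy–Schwarz inequalities,

$$\|\langle\mathcal M_\omega\rangle\|_2\le C\gamma AB|\omega|^2,\qquad \hat E\sum_{\text{jumps}}J^4\le C\gamma^3AB^2|\omega|^4 .$$

The predictable variation is continuous, so $\hat E([\mathcal M_\omega]-\langle\mathcal M_\omega\rangle)^2=\hat E\sum J^4$. The Burkholder–Davis–Gundy inequality $\hat E\mathcal M_\omega^4\le C\hat E[\mathcal M_\omega]^2$ now gives

$$\|\xi_\omega\|_4\le C\gamma B\,(\omega\cdot p)+C|\omega|\sqrt{\gamma AB}.\tag{24}$$

Apply this to the coordinate vectors. Since $\|q_*+Y_i\|_4\le C\gamma A$ and $p_i\le\sqrt\rho$,

$$B\le C\gamma A+C\gamma\sqrt\rho\,B+C\sqrt{\gamma AB}.$$

For small $\gamma\sqrt\rho$, this implies $B\le C\gamma A$. For $\omega=p$ and for uniform $\omega$, (24) then gives $\|\xi_\omega\|_4\le C\gamma\sqrt\rho\,A$.

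*Step 3: Concentration.* Put $y=q_*+Y$. Then $y\ge0$, since it is an average of values of $H$, and $q-y=\xi_p$. Using (9), then Lemma 2, then (22),

$$\kappa\hat EY^4\le\hat E\big[Y^3(y-H(y))\big]\le\hat E\big[Y^3(H(q)-H(y))\big]\le C\gamma\|Y\|_4^3\|\xi_p\|_4 .$$

Therefore $\|q-q_*\|_4\le C\gamma\sqrt\rho\,A$. This gives $A\le1+q_*+C\gamma\sqrt\rho\,A$, so $A\le C$ and $B\le C\gamma$. Since $\|Y_i\|_4\le\|h\|_4\le C\gamma\|q-q_*\|_4$, the bound for uniform $\omega$ yields

$$\|q-q_*\|_4+\|r-q_*\|_4\le C\gamma\sqrt\rho.\tag{25}$$

*Step 4: The mean.* Stationarity and (23) give $\hat Ez_i^2=\hat EH(q)+O(\gamma^2p_i)$. Averaging with weights $p_i$ and with weights $1/N$ gives

$$\hat E[q-H(q)]=O(\gamma^2\rho),\qquad \hat E[r-q]=O(\gamma^2\rho).$$

By Taylor's formula, (22) and (25), the first relation becomes $(1-H'(q_*))\hat E[q-q_*]=O(\gamma^2\rho)$. Hence $\hat E[r-q_*]=O(\gamma^2\rho)$.

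To undo the time change, write

$$E_\pi[r-q_*]=\frac{\hat E[(r-q_*)/a(q)]}{\hat E[1/a(q)]}.\tag{26}$$

The denominator is at least one, because $\psi'\le1$. By (15),

$$|1/a(q)-1/a(q_*)|\le C|q-q_*|\sqrt{1+q}.$$

Hölder's inequality and (25) therefore give $|E_\pi r-q_*|\le C\gamma^2\rho$. Dividing by $q_*\ge c\gamma$ proves (10), since $\gamma\rho=\eta\operatorname{tr}\Upsilon^2/\operatorname{tr}\Upsilon$.

*Step 5: Optimality.* Let $p_i=1/N$, so that $r=q$, and let $\gamma\to0$. Then $|H'|\le\frac12$ eventually, so (9) holds with $\kappa=\frac12$, and $\|q\|_4=O(\gamma)$. Gaussian integration by parts gives

$$E[\Delta^2\mid z]=4\gamma^2(qb+2q^2b')+O(\gamma^3\sqrt q+\gamma^4).$$

With $\delta=q-q_*$, we have $\mathcal A\delta^2=2\delta\,\mathcal Aq+E[\Delta^2\mid z]/(2\gamma aN^2)$. The identities $\hat E\mathcal Aq=\hat E\mathcal A\delta^2=0$ thus give

$$\hat E\delta=\frac{\gamma\beta(0)q_*}N+o(\gamma^2),\qquad \hat E\delta^2=\frac{2q_*^2}N+o(\gamma^2).$$

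Since $(1/a)''$ is bounded, (26) gives

$$E_\pi\delta=\hat E\delta-\frac{a'(0)}{a(0)}\hat E\delta^2+o(\gamma^2).$$

Substituting $q_*\sim\gamma b(0)/(2a(0))$ and $\gamma/N=\eta\lambda$ proves (11). For Gaussian noise, the logarithmic derivative of $b/a$ at $0$ equals $\frac1\tau-\frac{3}{2(1+\tau)(1+2\tau)}$, which is positive. ∎

## Appendix D: Proofs of Theorem 3 and Corollary 1

By Theorem 1, all moments of $q$ and $r$ under $\pi$ are bounded uniformly in $N$. The assertions about $\bar S$ therefore follow from the assertions in probability.

### Part (a)

Choose $L>1$ with $Np_i\in[1/L,L]$. Divide this interval into $m$ equal parts with left endpoints $l_j$. Let $w_j$ and $y_j$ be the sums of $p_i$ and of $p_iz_i^2$ over the indices with $Np_i$ in part $j$. Then $\sum_jw_j=1$ and $\sum_jy_j=q$. Define

$$\alpha_j=\frac{w_j+1/m}{\sqrt m},\qquad F_j=2a(q)(y_j+\alpha_j)-\gamma b(q)w_j,$$

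$$\Psi(y_1,\dots,y_m)=\int_0^q\frac{2a}{b}-\gamma\sum_jw_j\log(y_j+\alpha_j).$$

Then $\partial_j\Psi=F_j/(b\,(y_j+\alpha_j))$. By (15), on the nonnegative orthant we have $|\partial_j\Psi|\le C\sqrt m$, and the Hessian is bounded by a constant $C_m$.

Lemma 1 gives $E[(y_j^+-y_j)^2\mid z]\le C(1+q)/N^2$ and

$$\frac N\gamma E[y_j^+-y_j\mid z]=l_j(2a\alpha_j-F_j)+O\big((w_j+y_j)(m^{-1}+N^{-1})\big).$$

Now $F_j(2a\alpha_j-F_j)\le2a^2\alpha_j^2-F_j^2/2$. Also $a^2/b\le C$ and $\sum_j\alpha_j=2/\sqrt m$. Taylor's formula therefore gives

$$\frac N\gamma E[\Psi^+-\Psi\mid z]\le-\frac1{2L}\sum_j\frac{F_j^2}{b\,(y_j+\alpha_j)}+(1+q)\Big(\frac C{\sqrt m}+\frac{C_m}N\Big).$$

The left side has mean zero under $\pi$. By Cauchy–Schwarz,

$$\limsup_{N\to\infty}E_\pi\sum_j|2ay_j-\gamma bw_j|\le Cm^{-1/4}.$$

Sum the expressions $2ay_j-\gamma bw_j$ with weights $1$, and then with weights $1/l_j$. Note that $\sum_jy_j/l_j=r(1+O(1/m))$ and $\sum_jw_j/l_j=1+O(1/m)$. Letting $m\to\infty$, we obtain

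$$E_\pi|2a(q)q-\gamma b(q)|\to0,\qquad E_\pi|2a(q)r-\gamma b(q)|\to0.$$

The first limit and tightness give $\operatorname{dist}(q,\mathcal Z)\to0$ in probability. Since $a>0$ on the finite set $\mathcal Z$, the two limits together give $r-q\to0$ in probability. ∎

### The potential

Let $q>0$. The variable $D_q$ is positive when $u\ne0$ and $Z$ is close enough to $0$. It is negative when $\sqrt qZ>\max(u,\gamma)$. Also $|D_q|\le2\sqrt q|Z|+\gamma$.

It follows that $G$ is jointly continuous in $(q,\theta,\gamma)$, and that it increases strictly from $-\infty$ to $+\infty$ in $\theta$. Its zero $\theta_\gamma(q)$ is thus unique and jointly continuous. The sign of this zero follows from

$$G(q,0)=\gamma b-2qa=b\,(\gamma-\Gamma).$$

Since $D_q$ increases strictly with $\gamma$ almost surely, $\theta_\gamma(q)$ decreases strictly with $\gamma$. Suppose that $\gamma<\tilde\gamma$, that $q$ minimizes $U_\gamma$, and that $\tilde q$ minimizes $U_{\tilde\gamma}$. If $\tilde q<q$, then

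$$0\ge\int_{\tilde q}^q\theta_\gamma>\int_{\tilde q}^q\theta_{\tilde\gamma}\ge0,$$

which is impossible. So the sets of minimizers are ordered. Consequently $q^\dagger$ is nondecreasing, and only countably many of these sets contain more than one point.

### Part (b)

Write $\theta=\theta_\gamma$, $q^\dagger=q^\dagger(\gamma)$ and $\nu=N/\gamma$. For white input, $r=q$ and $q^+=q+D^N/\nu$, where

$$D^N=D_q+\gamma\psi^2(\|x\|^2-1).$$

The conditional law of $D^N$ depends on $z$ only through $q$.

Let $\Phi\in C^1[0,\infty)$ be constant on some interval $[R,\infty)$ with $R\ge1$. Stationarity, applied to the function $q\mapsto\int_0^qe^{\nu\Phi}$, gives

$$E_\pi\big[e^{\nu\Phi(q)}G_N(q)\big]=0,\qquad G_N(q)=E\int_0^{D^N}e^{\nu[\Phi(q+t/\nu)-\Phi(q)]}\,dt.\tag{27}$$

We claim that

$$\sup_{q\ge0}\sqrt{1+q}\,\big|G_N(q)-G(q,\Phi'(q))\big|\to0.\tag{28}$$

The exponent in $G_N$ is at most $\|\Phi'\|_\infty|t|$ in modulus. It tends to $t\Phi'(q)$, uniformly in $q$ and in bounded $t$. Moreover, $\|x\|^2\to1$ in probability, and each fixed exponential moment of $\|x\|^2$ is bounded for large $N$. This proves the claim on $[0,2R]$.

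For $q\ge2R$, the integrand equals one unless $D^N<-\nu q/2$. Since $D^N\ge-2\sqrt q|Z|$, that event forces $|Z|>\nu\sqrt q/4$ and $|D^N|\le8Z^2/\nu$. Hence $|G_N(q)-ED^N|\le Ce^{-c\nu^2q}$ for large $N$. Finally, $ED^N=G(q,0)+2\gamma qb'(q)/N$ by (20). With (15), this proves (28).

Fix $\delta\in(0,q^\dagger)$. Choose $R_0\in(0,q^\dagger-\delta)$ and $R_1>\max(1,q^\dagger+\delta)$ such that $\theta<0$ on $(0,R_0]$ and $\theta>0$ on $[R_1,\infty)$. Since the minimizer is unique,

$$I=\inf_{|q-q^\dagger|\ge\delta}\big(U_\gamma(q)-U_\gamma(q^\dagger)\big)>0.$$

Choose $0<\alpha<\min\{|\theta(R_0)|,\ \theta(R_1),\ I/(4R_1)\}$.

*Upper tail.* Define $\Phi$ by $\Phi(q^\dagger)=0$ and

$$\Phi'(q)=\begin{cases}-\alpha,&q\le q^\dagger,\\ \theta(q)-\alpha,&q^\dagger\le q\le R_1,\\ \theta(q)\big(1-\alpha/\theta(R_1)\big)(R_1+1-q)_+,&q\ge R_1.\end{cases}$$

On $[q^\dagger,\infty)$ we have $\Phi'<\theta$. By (15) and (28), $G_N\le-c(1+q)^{-1/2}$ there for large $N$.

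On $[0,q^\dagger]$ we have $|G_N|\le C$ and $\Phi\le I/4$. On $[q^\dagger+\delta,\infty)$ we have $\Phi\ge3I/4$. Thus (27) gives

$$E_\pi\big[(1+q)^{-1/2};\,q\ge q^\dagger+\delta\big]\le Ce^{-\nu I/2}.$$

Cauchy–Schwarz and the uniform moment bounds then give $\pi(q\ge q^\dagger+\delta)\le Ce^{-\nu I/4}$.

*Lower tail.* Define $\Phi$ by $\Phi(q^\dagger)=0$ and

$$\Phi'(q)=\begin{cases}\theta(q)\big(1+\alpha/\theta(R_0)\big)(2q/R_0-1)_+,&q\le R_0,\\ \theta(q)+\alpha,&R_0\le q\le q^\dagger,\\ \alpha(q^\dagger+1-q)_+,&q\ge q^\dagger,\end{cases}$$

with $\Phi'(0)=0$. Now $\Phi'>\theta$ on $(0,q^\dagger]$, and $G(0,0)=\gamma b(0)>0$. So $G_N\ge c$ on $[0,q^\dagger]$ for large $N$.

On $[q^\dagger,\infty)$ we have $|G_N|\le C$ and $\Phi\le I/4$. On $[0,q^\dagger-\delta]$ we have $\Phi\ge3I/4$. Thus (27) gives $\pi(q\le q^\dagger-\delta)\le Ce^{-\nu I/2}$. ∎

### Corollary 1

Monotonicity was proved above. Since $a>0$, the function $\Gamma$ is bounded away from zero on each $[\delta,\infty)$ with $\delta>0$. Hence $q^\dagger(\gamma)\to0$ as $\gamma\to0$.

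Let $\bar\gamma=\max_{[0,q_2]}\Gamma<4\sqrt2$. For $\gamma>\bar\gamma$ we have $q^\dagger(\gamma)>q_2$. If $q^\dagger$ were continuous at every point of $(0,\bar\gamma]$, it would take both values $q_1$ and $q_2$. It would take them at $\gamma=\Gamma(q_1)$ and $\gamma=\Gamma(q_2)$, contradicting monotonicity. So it has a jump at some $\gamma_c\le\bar\gamma$.

Let $q_-<q_+$ be the one-sided limits at $\gamma_c$. By continuity both minimize $U_{\gamma_c}$, so $\int_{q_-}^{q_+}\theta_{\gamma_c}=0$. Since $\Gamma$ is analytic and nonconstant, it must take values both above and below $\gamma_c$ on $(q_-,q_+)$.

For $\gamma$ just above $\gamma_c$, there is therefore a root below $q_+$, while $q^\dagger(\gamma)\ge q_+$. For $\gamma$ just below $\gamma_c$, there is a root above $q_-$, while $q^\dagger(\gamma)\le q_-$. ∎

## Appendix E: Proof of Proposition 1

If $a>0$ and $H'\le1-\kappa$ everywhere, then $q-H(q)$ is negative at $0$ and has slope at least $\kappa$, so (9) holds. Since $|H'|\le C\gamma$ whenever $a>0$, this applies to all small $\gamma$.

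*Case 1.* A symmetric unimodal law is a mixture of symmetric uniform laws and an atom at $0$. For $w>0$,

$$\int_{-w}^w(1-y^2/t)e^{-y^2/(2t)}\,dy=2we^{-w^2/(2t)}>0 .$$

Hence $m_0>m_1$ and $a>0$.

*Case 2.* As $\sigma\to\infty$, dominated convergence gives $m_0\to1$ and $m_1,m_2\to0$, uniformly on $t\ge\frac12$. So $tm_0'$ and $tm_1'$ also tend to zero uniformly. By (8), $a>0$ eventually, and the derivative of $b/a$ converges uniformly in $s\ge0$ to that of $s\big(\frac{1+s}{1+2s}\big)^{3/2}$. The latter is at most one. Thus $H'\le\gamma_0/2+o(1)$, which suffices.

*Case 3.* Here $\ell(t_1)<1$ for all $q\ge0$, so $a>0$. In (16), the factor $1-\ell(t_1)$ is nondecreasing, and the last factor has positive derivative.

Using $t_2\ell(t_2)\le t_1\ell(t_1)$ and $t_1\le2t_2$, the logarithmic derivative of the bracketed factor satisfies

$$\frac3{4t_1t_2}+\frac{\ell(t_1)}{2t_1}-\frac{\ell(t_2)}{2t_2}\ge\frac{3\big(1-\ell(t_1)\big)}{4t_1t_2}>0.$$

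So $\Gamma'>0$, and (7) has a unique root $q_*$ that depends continuously on $\gamma$.

The quotient $(q-H(q))/(q-q_*)$ is positive for $q\ne q_*$. It extends continuously with the value $q_*\Gamma'(q_*)/\gamma$ at $q_*$ and the value $1-\gamma/(4\sqrt2)$ at infinity. It therefore has a positive minimum on $[0,\infty]\times[\gamma_1,\gamma_0]$ for each $\gamma_1>0$. Small $\gamma$ was treated above.

*The listed laws.* The function $\ell$ is nonincreasing exactly when $\zeta\mapsto m_0(e^\zeta)$ is log-concave. We use Prékopa's theorem [17], which states that marginals of log-concave functions are log-concave.

For Gaussian, Laplace, uniform and Student noise, $\log|v|$ has a log-concave density $\phi$, and

$$m_0(e^\zeta)=\int\exp\big(-\tfrac12e^{2y-\zeta}\big)\phi(y)\,dy .$$

For symmetric alpha-stable noise,

$$m_0(t)=Ee^{ivZ/\sqrt t}=E\exp(-c|Z|^\alpha t^{-\alpha/2}),$$

and the same argument applies with the density of $\log|Z|$. All these laws are symmetric and unimodal, so $a>0$ by Case 1. For binary noise, $\ell(t)=1/(\sigma^2t)$, which gives the stated condition. ∎
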